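\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Spectral, Algebraic, and Computational Limits to Existence Criteria for Maximum Likelihood Estimation in the Truncated Multivariate Normal Distributions}
\author{Claude}
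\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the existence of the maximum likelihood estimator for the non-singular $d$-dimensional normal distributions truncated to the positive orthant. For $d=1$ the estimator is known to exist exactly when the sample coefficient of variation lies strictly between $0$ and $1$. For general $d$, let $V$ be the sample covariance matrix, assumed non-singular, after each coordinate has been divided by its sample mean. We prove that the largest bound on the spectral norm of $V$ that guarantees existence is $2/(\log d+O(\log\log d))$ as $d\to\infty$. It follows that, for large $d$, there are open sets of samples for which the estimator does not exist although it exists for every sub-vector of at most $d/(\log d)^{22}$ coordinates. It is also shown that, for each $d\ge2$, no finite combination of polynomial inequalities in the sample mean and covariance matrix is necessary and sufficient for existence. Finally, when the dimension is part of the input, deciding existence exactly from rational data is shown to be $\#\mathrm{P}$-hard.
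\end{abstract}

\section{Introduction}
\label{sec_intro}

The multivariate normal distributions truncated to an orthant are standard models for random vectors that are recorded only when their components exceed known limits; see Amemiya \cite{Amemiya} and Cohen \cite{Cohen}. In this article we take up a problem left open by Levine, Richards, and Su \cite{LRS}, that of telling from the data whether the score equations for these distributions have a solution.

In the univariate case the answer is simple. For a non-constant sample from a normal distribution truncated to $(0,\infty)$, a solution exists if and only if the sample standard deviation is smaller than the sample mean (del Castillo \cite{delCastillo}; see also Hegde and Dahiya \cite{Hegde}). The corresponding condition for maximum entropy densities was found by Dowson and Wragg \cite{Dowson}. The restriction arises because the associated exponential family is not steep.

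Levine, Richards, and Su \cite{LRS} proved that the multivariate family also is not steep, and they identified its score equations with the method-of-moments equations. Their Propositions 4.6 and 4.7 give necessary conditions for solvability, and they suggest that an exact criterion will involve polynomial expressions in the sample moments. Those two conditions hold for every sample with a non-singular covariance matrix, so they do not separate the solvable cases from the others. In the theory of maximum entropy, Junk \cite{Junk} and Hauck, Levermore, and Tits \cite{Hauck} described unattainable moment vectors implicitly, by means of the densities on the boundary of the parameter space. The algorithmic literature, e.g., Daskalakis, \textit{et al.} \cite{DGTZ} and Liu, \textit{et al.} \cite{Liu}, treats the different problem of approximating the parameters from a large sample drawn from the model. We know of no earlier work that determines how a condition of del Castillo's type must depend on the dimension.

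In Section \ref{sec_spectral} we replace the squared coefficient of variation by its matrix analogue $V$, and we consider the largest constant $c_d$ such that the score equations are solvable whenever $V$ is positive definite with spectral norm less than $c_d$. Thus $c_1=1$. Our main result is that, for all sufficiently large $d$,
\begin{equation}
\label{eq_main}
\frac{2}{\log d+22\log\log d}\ \le\ c_d\ \le\ \frac{2}{\log\big(\lfloor d/2\rfloor/(4\pi)\big)}.
\end{equation}
The first inequality is a sufficient condition for existence. The second comes from an explicit construction, and it shows that neither the order $1/\log d$ nor the constant $2$ can be improved.

In Section \ref{sec_exact} we turn to conditions that are both necessary and sufficient. We show that for $d\ge2$ such a condition cannot consist of finitely many polynomial inequalities in the sample mean and covariance matrix, and that the exact decision problem is $\#\mathrm{P}$-hard when $d$ is allowed to grow. Related phenomena in other models are the transcendence of maximum likelihood estimates for normal mixtures \cite{Amendola} and the hardness of parameter estimation in binary graphical models \cite{Bresler}. Section \ref{sec_conclusions} lists some remaining questions, and the proofs are collected in Section \ref{sec_proofs}.

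\section{Spectral properties of the existence region}
\label{sec_spectral}

We write $x>0$ if all components of $x$ are positive, and we denote by $\one$ the vector of ones. The symbols $\preccurlyeq$ and $\prec$ refer to the L\"owner ordering, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A \textit{truncated normal distribution} is one with density proportional to
$$
\exp\big[-\tfrac12(x-\mu)'\Sigma^{-1}(x-\mu)\big],\qquad x>0,
$$
where $\mu\in\R^d$ and the dispersion matrix $\Sigma$ is positive definite.

By a \textit{sample} we mean points $x_1,\ldots,x_n>0$ in $\R^d$, with mean $\bar x$, for which the matrix $S=n^{-1}\sum_j(x_j-\bar x)(x_j-\bar x)'$ is positive definite. The log-likelihood function is strictly concave in the canonical parameters $(\Sigma^{-1}\mu,\frac12\Sigma^{-1})$, which range over an open convex set. Hence the maximum likelihood estimator $(\widehat\mu,\widehat\Sigma)$ exists if and only if the score equations have a solution. This occurs if and only if some truncated normal distribution has mean $\bar x$ and covariance matrix $S$; cf.\ \cite[Theorem 4.4]{LRS}.

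Define the \textit{relative covariance matrix} of the sample,
$$
V=\diag(\bar x)^{-1}\,S\,\diag(\bar x)^{-1},
$$
and define that of a distribution in the same way. Let $\cV_d$ be the set of covariance matrices of the truncated normal distributions with mean $\one$. Since the family is invariant under rescaling of the coordinates, the score equations are solvable if and only if $V\in\cV_d$. We call $\cV_d$ the \textit{existence region}; by del Castillo's theorem, $\cV_1=(0,1)$. The constant in \eqref{eq_main} is
$$
c_d=\sup\{c:\ V\in\cV_d\ \text{whenever}\ 0\prec V\prec cI\}.
$$

We begin with the construction that limits every sufficient condition of this form.

\begin{theorem}
\label{thm_example}
Let $d\ge26$, $m=\lfloor d/2\rfloor$, and $\lambda>2/\log(m/(4\pi))$. For every sufficiently large $n$ there is a non-empty open set of samples of size $n$ for which $\|V\|<\lambda$ and the score equations have no solution.
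\end{theorem}

Such a set has positive probability under every truncated normal distribution. The next result shows that the construction is asymptotically extremal.

\begin{theorem}
\label{thm_sufficient}
There are absolute constants $\lambda_0,C>0$ with the following property. If $0<\lambda\le\lambda_0$ and $d\le\lambda^{22}e^{2/\lambda}$, then $\cV_d$ contains every $V$ such that $0\prec V\preccurlyeq\lambda I$. For a sample with such a relative covariance matrix,
$$
S\preccurlyeq\widehat\Sigma\preccurlyeq(1+C\lambda)S.
$$
\end{theorem}

\begin{corollary}
\label{cor_threshold}
For all sufficiently large $d$:

(i) The inequalities \eqref{eq_main} hold. In particular, $c_d\log d\to2$ as $d\to\infty$.

(ii) For every sufficiently large $n$ there is a non-empty open set of samples of size $n$ for which the score equations have no solution, although they have a solution whenever the truncated normal model is fitted to at most $d/(\log d)^{22}$ of the coordinates.
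\end{corollary}

\begin{remark}
(i) The truncation is far from negligible at the threshold. If $V=(\alpha/\log d)I$ then the untruncated distribution $N_d(\one,V)$ has, on average, $d^{1-1/(2\alpha)+o(1)}$ negative components. The probability that it gives to the orthant tends to zero as soon as $\alpha>1/2$, whereas Theorem \ref{thm_sufficient} applies, for large $d$, to every fixed $\alpha<2$.

(ii) In the extremal construction the components come in pairs, approximately $Y_i+T$ and $Y_i-T$. The exponent of the density does not involve $T$, so that $T$ is confined only by the constraints $|T|<Y_i$. Each constraint is rarely close to being active, but together they make the variance of $T$ as small as $1/m$. The distribution therefore has a small relative covariance matrix, although its dispersion is infinite in one direction.
\end{remark}

These results are proved in subsections \ref{subsec_example}--\ref{subsec_sufficient}.

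\section{Algebraic and computational properties of the existence region}
\label{sec_exact}

A set is \textit{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. The univariate criterion is semialgebraic, and so is any criterion formed from finitely many polynomial inequalities in $\bar x$, $\|\bar x\|$, the entries of $S$, and the eigenvalues of $S$ or $V$.

\begin{theorem}
\label{thm_semialgebraic}
Let $d\ge2$. There is no semialgebraic set $\mathcal W$ such that, for all samples of all sizes, the score equations are solvable if and only if $(\bar x,S)\in\mathcal W$. In particular, $\cV_d$ is not semialgebraic.
\end{theorem}

The proof exhibits a curve in the boundary of $\cV_d$ that is parametrized by the Mills ratio. This leaves room for a criterion expressed through special functions that are easy to compute, and that possibility is addressed by the following result.

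\begin{theorem}
\label{thm_hard}
Consider the problem of deciding whether the score equations have a solution, given $d$, $n$, and a sample with rational coordinates written in binary. This problem is $\#\mathrm{P}$-hard under polynomial-time Turing reductions.
\end{theorem}

Consequently, unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$, no necessary and sufficient condition can be checked in polynomial time. The samples used in the proof lie exponentially close to the boundary of $\cV_d$, so the theorem concerns the exact problem and is consistent with the approximation algorithm of \cite{DGTZ}. Both theorems are proved in subsection \ref{subsec_exact}.

\section{Concluding remarks}
\label{sec_conclusions}

We have shown that del Castillo's criterion extends to high dimensions as a sufficient condition, with the bound $1$ replaced by $(2+o(1))/\log d$ and by nothing asymptotically larger. As an exact criterion it has no semialgebraic extension, and every extension is $\#\mathrm{P}$-hard to evaluate.

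We have not computed the constant $\lambda_0$ or optimized the exponent $22$. It remains open whether $2/c_d-\log d$ is bounded and, if so, whether it converges to the value $-\log(8\pi)$ suggested by Theorem \ref{thm_example}. It would also be useful in applications to know $c_d$ for small $d\ge2$.

\section{Proofs}
\label{sec_proofs}

Throughout this section $C$ denotes a positive absolute constant whose value may change from line to line. We use three known facts about log-concave densities.

\begin{itemize}
\item[(F1)] A density of the form $\exp(-\frac12x'\Sigma^{-1}x)g(x)$, with $g$ log-concave, has covariance matrix $\preccurlyeq\Sigma$ (Brascamp and Lieb \cite{BL}).
\item[(F2)] The marginals of a log-concave density are log-concave (Pr\'ekopa \cite{Prekopa}).
\item[(F3)] A log-concave density on $\R^k$ with identity covariance matrix is bounded by a constant depending only on $k$ \cite[Theorem 5.14]{LV}.
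\end{itemize}

Exponential tilting of a truncated normal vector $X$ does not change $\Sigma$. By (F1), the Hessian of the cumulant-generating function of $X$ is therefore everywhere $\preccurlyeq\Sigma$, and so
\begin{equation}
\label{eq_subgaussian}
\E\exp[t'(X-\E X)]\le\exp(\tfrac12t'\Sigma t),\qquad t\in\R^d.
\end{equation}

\subsection{Proof of Theorem \ref{thm_example}}
\label{subsec_example}

For $\omega=(\theta,\Theta)$ with $\Theta$ symmetric, let $p_\omega(x)=\exp(\theta'x-x'\Theta x-K(\omega))$, $x>0$, whenever the normalizing constant $e^{K(\omega)}$ is finite. This constant is finite also for some indefinite $\Theta$, for instance those with all entries positive. Such matrices are absent from the description in \cite[Theorem 2.1]{LRS}, on which we do not rely. Define the concave function
$$
\ell(\omega;\nu,\Lambda)=\theta'\nu-\tr\Theta(\Lambda+\nu\nu')-K(\omega).
$$
If $p_{\omega_0}$ has mean $\nu_0$ and covariance matrix $\Lambda_0$ then
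\begin{equation}
\label{eq_KL}
\ell(\omega_0;\nu_0,\Lambda_0)-\ell(\omega;\nu_0,\Lambda_0)=\int p_{\omega_0}\log(p_{\omega_0}/p_\omega)>0,\qquad\omega\ne\omega_0.
\end{equation}
In particular, two distinct densities $p_\omega$ cannot have the same finite mean and covariance matrix.

Let $\cE$ be the convex set of all $\omega$ with $\Theta\succcurlyeq0$ and $K(\omega)<\infty$. For $\omega_0\in\cE$, integrability forces the convex function $x'\Theta_0x-\theta_0'x$ to exceed $2$ on the part of some sphere $\|x\|=R$ that lies in the orthant. For $\omega$ near $\omega_0$ with $\Theta\succcurlyeq0$, the function $x'\Theta x-\theta'x$ then exceeds $1$ there, and by convexity it exceeds $\|x\|/R$ beyond the sphere. Hence $\cE$ is relatively open in $\{\Theta\succcurlyeq0\}$ and, by dominated convergence, $K$ and the moments of $p_\omega$ are continuous on $\cE$.

The following lemma is a version of the mechanism described in \cite{Hauck,Junk}.

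\begin{lemma}
\label{lem_obstruction}
Let $\omega_0\in\cE$ with $\Theta_0$ singular, and let $p_{\omega_0}$ have mean $\nu_0$ and covariance matrix $\Lambda_0$. For each neighborhood of $(\nu_0,\Lambda_0)$ and all sufficiently large $n$, there is a non-empty open set of samples of size $n$ for which $(\bar x,S)$ lies in that neighborhood and the score equations have no solution.
\end{lemma}

\begin{proof}
Choose $v\ne0$ with $\Theta_0v=0$, and put $\Lambda_t=\Lambda_0+tvv'$ with $t>0$. Since
$$
\ell(\omega;\nu_0,\Lambda_t)=\ell(\omega;\nu_0,\Lambda_0)-t\,v'\Theta v,
$$
it follows from \eqref{eq_KL} that $\omega_0$ is the unique maximizer of $\ell(\cdot\,;\nu_0,\Lambda_t)$ on $\cE$.

Suppose that truncated normal densities $p_{\omega_k}$ have means and covariance matrices $(\nu^{(k)},\Lambda^{(k)})\to(\nu_0,\Lambda_t)$. The functions $\ell_k=\ell(\cdot\,;\nu^{(k)},\Lambda^{(k)})$ converge uniformly on the intersection of $\cE$ with any small sphere about $\omega_0$, and this intersection is compact. For large $k$ we therefore have $\ell_k<\ell_k(\omega_0)$ on it. By concavity, the maximizer $\omega_k$ of $\ell_k$ lies inside the sphere. Thus $\omega_k\to\omega_0$, so that $\Lambda^{(k)}\to\Lambda_0$, a contradiction. Hence some neighborhood of $(\nu_0,\Lambda_t)$ contains the mean and covariance matrix of no truncated normal distribution.

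Fix a closed ball in the open orthant. The Gram matrix of the monomials of degree at most two on the ball is invertible. Hence there is a function $h$, quadratic on the ball and zero elsewhere, such that $\int h=0$, $\int xh=0$, and $\int xx'h=vv'$. For small $t$, $p_{\omega_0}+th$ is a density with mean $\nu_0$ and covariance matrix $\Lambda_t$. By the law of large numbers, for all large $n$ some sample has $(\bar x,S)$ in any given open neighborhood of $(\nu_0,\Lambda_t)$, and the set of such samples is open. Taking $t$ small proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_example}]
By Lemma \ref{lem_obstruction}, it suffices to find $\omega_0\in\cE$, with $\Theta_0$ singular, such that the relative covariance matrix of $p_{\omega_0}$ has norm less than $\lambda$. We may assume that $d=2m$, since for odd $d$ we can append an independent truncated normal component with a small coefficient of variation.

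Let $a=[\log(m/(4\pi))]^{1/2}$ and $\delta>0$. Introduce linear coordinates $y\in\R^m$, $t\in\R$, and $w\in\R^m$ with $\one'w=0$, by
$$
x_{2i-1}=y_i+(t+\delta w_i),\qquad x_{2i}=y_i-(t+\delta w_i),\qquad i=1,\ldots,m.
$$
The orthant becomes $\{y_i>|t+\delta w_i|,\ 1\le i\le m\}$, and on this set $|t|\le m^{-1}\sum_iy_i$. Therefore the function $\exp(-\frac12\|y-a\one\|^2-\frac12\|w\|^2)$ is integrable on the orthant. It defines a density $p_{\omega_0}$ for which $\Theta_0$ is positive semidefinite and singular.

Let $\delta\to0$. By dominated convergence, the first two moments of $p_{\omega_0}$ tend to those of the vector with components $Y_i\pm T$, where $(Y,T)$ has density proportional to
$$
\exp(-\tfrac12\|y-a\one\|^2),\qquad|t|<\min_iy_i.
$$
By symmetry, $\E T=0$ and $T$ is uncorrelated with $Y$. The limiting covariance matrix consequently has norm $2\max\{\|\Cov(Y)\|,\,m\,\E T^2\}$.

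Given $T$, each $Y_i$ is an $N(a,1)$ variable truncated from below, so $\E Y_i\ge a$. The density of $Y$ is proportional to $(\min_iy_i)\exp(-\frac12\|y-a\one\|^2)$, $y>0$, so $\Cov(Y)\preccurlyeq I$ by (F1). Let $\phi$ and $\Phi$ be the standard normal density and distribution functions. The density of $|T|$ is proportional to $\Phi(a-t)^m$, $t>0$, and its logarithmic derivative is at most $-m\phi(a)$ because $\phi/\Phi$ is decreasing. Thus $|T|$ is stochastically smaller than an exponential variable with rate $m\phi(a)$, and
$$
m\,\E T^2\le\frac{2}{m\phi(a)^2}=\frac{4\pi e^{a^2}}{m}=1.
$$
The limiting relative covariance matrix therefore has norm at most $2/a^2<\lambda$, and any sufficiently small $\delta$ gives the required density.
\end{proof}

\subsection{Lower bounds for the covariance matrix}
\label{subsec_covariance}

The main step toward Theorem \ref{thm_sufficient} is a converse to (F1). We first derive an inequality of Cram\'er--Rao type. It uses integration by parts for truncated normal distributions, as in \cite{Fischer}, and the familiar formula for the second moment of a Gaussian divergence \cite[Section 1.3]{Nualart}. The vector field is built from the Hessian of the logarithmic barrier, which also defines the Dikin ellipsoids \cite{Kannan}.

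\begin{lemma}
\label{lem_barrier}
Let $X$ be truncated normal with dispersion matrix $\Sigma$ and covariance matrix $\Lambda$, and let $\Delta(x)=\frac14\diag(x_1^2,\ldots,x_d^2)$. Then
$$
\Lambda\succcurlyeq\E\big[(\Sigma^{-1}+\Delta(X)^{-1})^{-1}\big]=\Sigma-\Sigma\,\E\big[(\Sigma+\Delta(X))^{-1}\big]\,\Sigma.
$$
\end{lemma}

\begin{proof}
Put $H=(\Sigma^{-1}+\Delta^{-1})^{-1}=\Delta(\Sigma+\Delta)^{-1}\Sigma=\Sigma-\Sigma(\Sigma+\Delta)^{-1}\Sigma$. Fix $a\ne0$ and let $u(x)=H(x)a$. Each component $u_i$ is $x_i^2$ times a smooth function on $\R^d$ whose derivatives of all orders grow at most polynomially.

For a vector field $v$, write $Dv=v'\Sigma^{-1}(x-\mu)-\dv v$. If $v_i$ vanishes on $\{x_i=0\}$ for each $i$ then integration by parts produces no boundary terms, and
\begin{equation}
\label{eq_parts}
\E[g\,Dv]=\E[v'\nabla g]
\end{equation}
for smooth $g$ and $v$ with derivatives of polynomial growth. This applies to $u$ and also to the field $\tilde u$ with components $\tilde u_i=\sum_ju_j\partial_ju_i$. Direct differentiation gives
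$$
u'\nabla(Du)=u'\Sigma^{-1}u+\sum_{i,j}\partial_ju_i\,\partial_iu_j+D\tilde u.
$$
Applying \eqref{eq_parts} with $(g,v)=(Du,u)$ and with $(g,v)=(1,\tilde u)$, we obtain
$$
\E(Du)^2=\E\Big[u'\Sigma^{-1}u+\sum_{i,j}\partial_ju_i\,\partial_iu_j\Big].
$$

For $x>0$ we have $\partial_ju_i=8H_{ij}u_j/x_j^3$. Put $P=\Delta^{-1/2}H\Delta^{-1/2}$ and $z=\Delta^{-1/2}u$; then $\sum_{i,j}\partial_ju_i\,\partial_iu_j=\sum_{i,j}P_{ij}^2z_iz_j$. Since $0\preccurlyeq P\preccurlyeq I$, Schur's theorem on entrywise products gives $P\circ P\preccurlyeq I\circ P\preccurlyeq I$. The sum is therefore at most $\|z\|^2=u'\Delta^{-1}u$, and so
$$
\E(Du)^2\le\E[u'H^{-1}u]=\E[a'Ha].
$$
By \eqref{eq_parts} we also have $\E[a'(X-\E X)\,Du]=\E[a'Ha]$. The Cauchy--Schwarz inequality now yields $a'\Lambda a\ge\E[a'Ha]$.
\end{proof}

\begin{lemma}
\label{lem_density}
Let $Z\in\R^k$, $k\le2$, have mean zero and a log-concave density $g$. Suppose that $\Cov(Z)\succcurlyeq\frac12I$ and that $\E e^{t'Z}\le e^{\|t\|^2/2}$ for all $t$. Then $g(z)\le C(2+\|z\|^2)^2e^{-\|z\|^2/2}$ for all $z$.
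\end{lemma}

\begin{proof}
By (F3), $M=\sup g\le C$. Let $0<s<1$ and $t=(1-s)z$. Using log-concavity, then the bound $g^s\ge M^{s-1}g$ and Jensen's inequality, we obtain
\begin{align*}
s^{-k}e^{\|t\|^2/2}&\ge\int g(t+sy)\,e^{t'(t+sy)}\dd y\\
&\ge g(z)^{1-s}e^{\|t\|^2}\int g(y)^se^{st'y}\dd y\ \ge\ (g(z)/M)^{1-s}e^{\|t\|^2}.
\end{align*}
Hence $g(z)\le Ms^{-k/(1-s)}e^{-(1-s)\|z\|^2/2}$. Now take $s=1/(2+\|z\|^2)$ and note that $s^{-s/(1-s)}\le e$.
\end{proof}

The next proposition shows that a crude converse to (F1) implies a much more accurate one.

\begin{proposition}
\label{prop_improve}
There are absolute constants $L_0,C_0>0$ with the following property. Let $L\ge L_0$ and $d\le L^{-42}e^{2L^2}$. Let $X$ be truncated normal with mean $L\one$, dispersion matrix $\Sigma\preccurlyeq I$, and covariance matrix $\Lambda\succcurlyeq\frac12\Sigma$. Then $\Lambda\succcurlyeq(1-C_0L^{-2})\Sigma$.
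\end{proposition}

\begin{proof}
We assume throughout that $L$ is large. Write $\Sigma=(\sigma_{ij})$. Since $\Sigma^2\preccurlyeq\Sigma$,
\begin{equation}
\label{eq_rows}
\sum_{j:\,j\ne i}\sigma_{ij}^2\le\sigma_{ii}-\sigma_{ii}^2\le\tfrac14,\qquad i=1,\ldots,d.
\end{equation}
Call the index $i$ \textit{long} if $\sigma_{ii}>\frac12+2L^{-2}$, and \textit{short} otherwise. Put $\rho=L^7e^{-L^2/2}$, so that the hypothesis on $d$ reads
\begin{equation}
\label{eq_drho}
d\rho^4\le L^{-14}.
\end{equation}

\textit{Step 1: Marginal densities near the boundary.} We claim that, when all their arguments lie in $[0,1/L]$, the univariate and bivariate marginal densities of $X$ satisfy
\begin{equation}
\label{eq_marginals}
\begin{aligned}
f_i&\le\rho&&\text{for all }i,\\
f_j&\le\rho^2&&\text{if $j$ is short},\\
f_{ij}&\le\rho^2&&\text{if $i$ is long and }j\ne i,\\
f_{ij}&\le\rho^3&&\text{if $i$ is long, $j$ is short, and }|\sigma_{ij}|\le L^{-2}.
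\end{aligned}
\end{equation}
Let $J$ be the set of one or two indices concerned, and let $\Sigma_J$ be the corresponding principal submatrix. Put $y=L\one-x_J$ and $Q=y'\Sigma_J^{-1}y$. By (F2) and \eqref{eq_subgaussian}, Lemma \ref{lem_density} applies to $\Sigma_J^{-1/2}(X_J-L\one)$, so
$$
f_J(x_J)\le C(\det\Sigma_J)^{-1/2}(2+Q)^2e^{-Q/2}.
$$
The components of $y$ lie in $[L-1/L,L]$. If $|J|=1$ then $Q\det\Sigma_J\ge1$. If $J=\{i,j\}$ with $i$ long then, with $w=(y_j,-y_i)'$,
$$
Q\det\Sigma_J=w'\Sigma_Jw\ge\|\Sigma_Jw\|^2\ge(\sigma_{ii}y_j-\sigma_{ij}y_i)^2\ge L^{-2},
$$
because $|\sigma_{ij}|\le\frac12$ and $(\frac12+2L^{-2})(L-1/L)-\frac12L\ge1/L$. In all cases, therefore,
$$
f_J(x_J)\le CL(2+Q)^{5/2}e^{-Q/2}.
$$

The right-hand side decreases for $Q\ge3$, so the bound $f_J\le\rho^r$, for $r=1,2,3$, will follow from $Q\ge rL^2-18$. The first and third cases of \eqref{eq_marginals} follow from $Q\ge\|y\|^2\ge|J|(L^2-2)$. In the second case, $Q\ge2(L^2-2)/(1+4L^{-2})\ge2L^2-12$. In the fourth case, by the Cauchy--Schwarz inequality,
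$$
Q\ge\frac{(y_i+2y_j)^2}{\sigma_{ii}+4\sigma_{ij}+4\sigma_{jj}}\ge\frac{9(L^2-2)}{3(1+4L^{-2})}\ge3L^2-18.
$$

\textit{Step 2: A variational bound.} Fix $a$ with $a'\Sigma a=1$ and put $b=\Sigma a$, so that $\|b\|\le1$. By Lemma \ref{lem_barrier},
$$
1-a'\Lambda a\le\E F,\qquad F=b'(\Sigma+\Delta(X))^{-1}b\in[0,1],
$$
and it suffices to prove that $\E F\le CL^{-2}$. For every $c\in\R^d$,
\begin{equation}
\label{eq_variational}
F\le c'\Sigma c+4\sum_j\frac{(b_j-(\Sigma c)_j)^2}{X_j^2},
\end{equation}
since the right-hand side attains its minimum, which equals $F$, at $c=(\Sigma+\Delta(X))^{-1}b$.

\textit{Step 3: An event of high probability.} Put $\eta=L^4\rho$ and $\xi=L^2\rho^2$, so that $\xi<\eta<1/L$. Define the random sets
$$
A=\{i\text{ long}:X_i\le\eta\},\qquad B=\{j\text{ short}:X_j\le\eta\}.
$$
Let $G$ be the event that
$$
\sum_{i\in A}\ \sum_{j\in(A\cup B)\setminus\{i\}}\sigma_{ij}^2\le L^{-4},\qquad\sum_{i\in A}b_i^2\le\eta^2L^{-2},\qquad X_j\ge\xi\ \text{ for all short }j.
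$$
By \eqref{eq_rows}--\eqref{eq_marginals}, the first sum has expectation at most $d\rho^2\eta^2\le L^{-6}$, and the second has expectation at most $\rho\eta=\eta^2L^{-4}$. The third condition fails with probability at most $d\rho^2\xi\le L^{-12}$. By Markov's inequality, $\Prob(G^c)\le3L^{-2}$.

\textit{Step 4: The choice of $c$.} On $G$, the diagonal entries of $\Sigma_A$ exceed $\frac12$ and its off-diagonal part has Frobenius norm at most $L^{-2}$. Hence $\Sigma_A\succcurlyeq\frac14I$. Choose $c_A=\Sigma_A^{-1}b_A$ and $c_j=0$ for $j\notin A$. Then $\|c\|\le4\eta/L$, and the terms with $j\in A$ in \eqref{eq_variational} vanish.

For $j\notin A\cup B$ we have $X_j>\eta$, while for $j\in B$ we have $(\Sigma c)_j^2\le\|c\|^2\sum_{i\in A}\sigma_{ij}^2$. Since also $\|\Sigma c\|\le\|c\|$, it follows that, on $G$,
\begin{equation}
\label{eq_three}
F\le(1+8\eta^{-2})\|c\|^2+8\sum_{j\notin A}\frac{b_j^2}{X_j^2}+8\|c\|^2\sum_{i\in A}\sum_{j\in B}\frac{\sigma_{ij}^2}{X_j^2}.
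\end{equation}
The first term is at most $CL^{-2}$.

In the second term, $X_j>\eta$ if $j$ is long and $X_j\ge\xi$ if $j$ is short. Split the range of $X_j$ at $1/L$ and at $L/2$. By \eqref{eq_subgaussian}, $\Prob(X_j\le L/2)\le e^{-L^2/8}$, so \eqref{eq_marginals} gives
$$
\E[X_j^{-2};\ G,\ j\notin A]\le\max\Big\{\frac{\rho}{\eta},\frac{\rho^2}{\xi}\Big\}+L^2e^{-L^2/8}+\frac4{L^2}\le\frac{C}{L^2}.
$$
As $\|b\|\le1$, the expectation over $G$ of the second term is at most $CL^{-2}$.

On $G$, each pair $(i,j)$ in the third term satisfies $|\sigma_{ij}|\le L^{-2}$, $X_i\le\eta$, and $\xi\le X_j\le\eta$. By the last bound in \eqref{eq_marginals}, the expectation over $G$ of that term is at most
$$
\frac{128\eta^2}{L^2}\cdot d\cdot\frac{\rho^3\eta}{\xi}=128L^8d\rho^4\le128L^{-6}.
$$
Since $F\le1$ on $G^c$, we conclude from \eqref{eq_three} that $\E F\le CL^{-2}$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm_sufficient} and Corollary \ref{cor_threshold}}
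\label{subsec_sufficient}

\begin{proof}[Proof of Theorem \ref{thm_sufficient}]
We hold the covariance matrix fixed and move the mean toward the origin. Put
$$
\kappa=(1-3C_0\lambda)^{-1},\qquad L_1=(\kappa\lambda)^{-1/2},\qquad U=L_1^2V,
$$
so that $\kappa U\preccurlyeq I$. If $\lambda_0$ is small enough then $1<\kappa\le2$, $L_1\ge\max\{L_0,4\}$, and for all $L\ge L_1$,
$$
L^{-42}e^{2L^2}\ge L_1^{-42}e^{2L_1^2}\ge\lambda^{21}e^{2/\lambda-6C_0}\ge d.
$$
Let $\mathcal L$ be the set of $L\ge L_1$ for which some truncated normal distribution has mean $L\one$, covariance matrix $U$, and dispersion matrix $\Sigma\preccurlyeq\kappa U$.

The set $\mathcal L$ is non-empty. To see this, let $\Gamma_L(\mu,\Sigma)$ be the mean and covariance matrix of $N_d(\mu,\Sigma)$ conditioned on $x>-L\one$. Fix a closed ball about $(0,U)$ on which $0\prec\Sigma\prec\kappa U$. As $L\to\infty$, $\Gamma_L$ converges to the identity map uniformly on the ball. For large $L$, the continuous map $\zeta\mapsto\zeta-\Gamma_L(\zeta)+(0,U)$ sends the ball into itself, and by Brouwer's theorem it has a fixed point. At that point $\Gamma_L(\zeta)=(0,U)$, and translation by $L\one$ shows that $L\in\mathcal L$.

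The set $\mathcal L$ is closed. Indeed, (F1) gives $U\preccurlyeq\Sigma\preccurlyeq\kappa U$ for $L\in\mathcal L$. Also, \eqref{eq_parts} with $g=1$ and $v=x_ie_i$, where $e_i$ is the $i$th unit vector, gives
$$
L\,(\Sigma^{-1}\mu)_i=\big(\Sigma^{-1}(U+L^2\one\one')\big)_{ii}-1.
$$
Thus $(\mu,\Sigma)$ stays in a compact subset of the parameter space when $L$ stays bounded, and we may pass to limits.

Finally, $\mathcal L$ is open in $[L_1,\infty)$. For $L\in\mathcal L$ we have $\Sigma\preccurlyeq I$ and $U\succcurlyeq\frac12\Sigma$, so Proposition \ref{prop_improve} applies. Since $L^{-2}\le2\lambda$, it gives
$$
\Sigma\preccurlyeq(1-2C_0\lambda)^{-1}U\prec\kappa U.
$$
The mean value map of a minimal exponential family is a local diffeomorphism at interior parameter values. Hence the moment equations remain solvable, with $\Sigma\prec\kappa U$, for all nearby $L$.

It follows that $\mathcal L=[L_1,\infty)$. Rescaling the distribution obtained for $L=L_1$ shows that $V\in\cV_d$ and that $S\preccurlyeq\widehat\Sigma\preccurlyeq\kappa S$, where $\kappa\le1+6C_0\lambda$.
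\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_threshold}]
(i) The upper bound follows from Theorem \ref{thm_example}. For the lower bound, let $\lambda=2/(\log d+22\log\log d)$. Then $\lambda^{22}e^{2/\lambda}=d(\lambda\log d)^{22}\ge d$ for large $d$, so Theorem \ref{thm_sufficient} applies.

(ii) Since $8\pi<30$, Theorem \ref{thm_example} applies for large $d$ with $\lambda=2/\log(d/30)$. For the resulting samples, every principal submatrix of $V$ has norm less than $\lambda$. As $\lambda^{22}e^{2/\lambda}\ge d/(\log d)^{22}$, Theorem \ref{thm_sufficient} applies to each such submatrix of order at most $d/(\log d)^{22}$.
\end{proof}

\subsection{Proofs for Section \ref{sec_exact}}
\label{subsec_exact}

\begin{proof}[Proof of Theorem \ref{thm_semialgebraic}]
Suppose that $\mathcal W$ exists. Seymour and Zaslavsky \cite{Seymour} proved that, for a probability measure of full support on a path-connected space, the expectation of a continuous integrable function with values in $\R^k$ equals its average over some finite set. Hence the mean and covariance matrix of each $p_\omega$, $\omega\in\cE$, are those of a sample. By \eqref{eq_KL}, this pair belongs to $\mathcal W$ if and only if $\Theta\succ0$.

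We give the argument for $d=2$. For $d>2$, append fixed independent truncated normal components with mean $1$ to all the distributions below.

For $s>0$, let $(X_1,X_2)$ have density proportional to $\exp[-s(x_1+x_2)-\frac12(x_1-x_2)^2]$, $x>0$. Then $Z=|X_1-X_2|$ and $2\min(X_1,X_2)$ are independent, and the latter is exponential with rate $s$. The density of $Z$ is $e^{-sz-z^2/2}/R(s)$, $z>0$, where
$$
R(s)=\int_0^\infty e^{-sz-z^2/2}\dd z=\frac{1-\Phi(s)}{\phi(s)}
$$
is the Mills ratio. Put $q=s/R(s)-s^2$. Integration by parts gives $\E Z=q/s$ and $\E Z^2=1-q$. Consequently,
$$
\E X_i=\frac{1+q}{2s},\qquad\Var(X_1-X_2)=1-q,\qquad\Var(X_1+X_2)=1-q+\frac{1-q^2}{s^2}.
$$
The relative covariance matrix therefore has diagonal entries $\alpha$ and off-diagonal entries $\beta$, where
\begin{equation}
\label{eq_curve}
\beta=\frac{1-q}{1+q},\qquad\alpha=\beta+s^2\beta(1+\beta).
\end{equation}

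Let $\mathcal W_0$ be the planar semialgebraic set of pairs $(\alpha,\beta)$ such that $\big(\one,\big(\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\big)\big)\in\mathcal W$. The points \eqref{eq_curve} do not belong to $\mathcal W_0$, because the matrix $\Theta$ of the above density is singular. They are limits of points of $\mathcal W_0$, as is seen by replacing $\Theta$ with $\Theta+\delta I$, rescaling to mean $\one$, and letting $\delta\downarrow0$. So the curve \eqref{eq_curve} lies in the boundary of $\mathcal W_0$. The product of the non-zero polynomials defining $\mathcal W_0$ vanishes on that boundary.

If $s$ and $R$ are regarded as independent variables, then \eqref{eq_curve} defines a rational map $(s,R)\mapsto(\alpha,\beta)$ whose image has non-empty interior. On substituting and clearing denominators, we obtain a non-zero polynomial $P$ such that $P(s,R(s))=0$ for all $s>0$. Since $R$ is entire, this identity holds for all real $s$. However, $R(s)\sim\sqrt{2\pi}\,e^{s^2/2}$ as $s\to-\infty$, so the term of $P$ with the highest power of $R$ dominates the others. This is a contradiction.
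\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_hard}]
Given positive integers $u_0,u_1,\ldots,u_r$ and $1\le h\le r$, let $N$ be the number of sets $J\subseteq\{1,\ldots,r\}$ with $|J|=h$ and $\sum_{i\in J}u_i=u_0$. Summing over $h$ counts the solutions to a subset sum problem, so computing $N$ is $\#\mathrm{P}$-hard. We encode $N$ in a cube cut by a halfspace, following the idea of Dyer and Frieze \cite{Dyer}. We then symmetrize the cut, so that the score equations reduce to a single inequality.

\textit{Step 1: An isotropic polytope.} Let $p=2^k$ be the least power of two that exceeds both $8(r+1)$ and a sufficiently large absolute constant. Put $u_i=1+\max\{u_0,\ldots,u_r\}$ for $r<i\le p$, and define
$$
M=pu_p+1,\qquad w_i=M+u_i\quad(1\le i\le p),\qquad b_0=hM+u_0.
$$
Exactly $N$ sets $J\subseteq\{1,\ldots,p\}$ satisfy $w(J):=\sum_{i\in J}w_i=b_0$, and all of them have $h$ elements. For $|b-b_0|\le1$, consider the cap
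$$
T_b=\{z\in[-1,1]^p:\ \tfrac12w'(\one-z)\le b\}.
$$
Its points satisfy $\|z-\one\|_1<2(h+1)\le p/4$. Hence its relative volume $v(b)=2^{-p}\mathrm{vol}(T_b)$ is at most $(h+1)^p/p!\le(e/8)^p$.

Let $H_1,\ldots,H_p\subset\{\pm1\}^p$ be distinct cosets of the first-order Reed--Muller code of length $p$ in the second-order code; there are $2^{k(k-1)/2}\ge p$ such cosets. Each has $2p$ elements and satisfies $\sum_{s\in H_j}s=0$ and $\sum_{s\in H_j}ss'=2pI$. Moreover, distinct words of the second-order code differ in at least $p/4$ places \cite[Chapter 13]{MacWilliams}. Let $Q$ be the cyclic shift matrix of order $p$, and consider the $2p^2$ signed permutation matrices $g=\diag(s)Q^j$, where $s\in H_j$ and $1\le j\le p$. The caps $gT_b$ are disjoint, and for every $z$,
\begin{equation}
\label{eq_design}
\sum_ggz=0,\qquad\sum_ggzz'g'=2p\|z\|^2I.
\end{equation}

Let $P_b$ be the open cube with these caps removed. It contains $(-\frac34,\frac34)^p$. For rational $b$ we can write $P_b=\{z:\one+Az>0\}$, where $A$ is a rational $d\times p$ matrix of rank $p$ and $d=2p+2p^2$. By \eqref{eq_design}, for each real $t$ the density on $P_b$ proportional to $e^{-t\|z\|^2}$ has mean zero and a covariance matrix of the form $m_b(t)I$. Also, $m_b'(t)=-\Var(\|z\|^2)/p\in[-p,0)$.

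For $|t|\le1$, the caps carry at most the fraction $2p^2(e^2/8)^p$ of the integral of $e^{-t\|z\|^2}$ over the cube, and this fraction tends to zero as $p\to\infty$. Hence $m_b(1)$, $m_b(0)$, and $m_b(-1)$ are close to their values for the whole cube, which are $0.253\ldots$, $1/3$, and $0.429\ldots$. It follows that for each $\sigma\in[0.55,0.6]$ there is a unique $t\in(-1,1)$ with $m_b(t)=\sigma^2$. Write $m(b)=m_b(0)$.

\textit{Step 2: Recovering $N$ from the function $m$.} Let $\psi(b)=2^{-p}\int_{T_b}p^{-1}\|z\|^2\dd z$. Then
$$
m(b)=\frac{1/3-2p^2\psi(b)}{1-2p^2v(b)}.
$$
Substitute $y=\frac12(\one-z)$ and apply inclusion--exclusion to the constraints $y_i\le1$. This expresses an integral over $T_b$ as a signed sum of integrals over simplices based at the vertices of the cube, and gives
$$
v(b)=\frac{1}{p!\prod_iw_i}\sum_J(-1)^{|J|}(b-w(J))_+^p.
$$
Since $p^{-1}\|z\|^2=1$ at every vertex, $\psi(b)-v(b)$ is a linear combination of the functions $(b-w(J))_+^{p+1}$ and $(b-w(J))_+^{p+2}$. All the coefficients have the common denominator $p\,(p+2)!\prod_iw_i^3$.

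Thus $v$ and $\psi$ have $p-1$ continuous derivatives, and their $p$th derivatives both jump at $b_0$ by $(-1)^hN/\prod_iw_i$. The $p$th derivative of $m$ therefore jumps at $b_0$ by
$$
-\frac{2p^2(-1)^hN}{\prod_iw_i}\cdot\frac{1-m(b_0)}{1-2p^2v(b_0)}.
$$
The last factor is $\frac23+O(p^2(e/8)^p)$ and $N\le2^{p/8}$, so $N$ can be obtained from this jump by rounding.

On each of $[b_0-1,b_0]$ and $[b_0,b_0+1]$, $m$ is a ratio of polynomials of degree at most $p+2$. It can be recovered there, by linear algebra, from its values at $2p+5$ equally spaced points. These values are rational numbers of polynomially bounded length, so they can in turn be recovered from approximations by continued fractions. It now suffices to approximate $m(b)$, for rational $b$, to within $O(\gamma)$ in time polynomial in the input length and $\log(1/\gamma)$, using an oracle for the solvability of the score equations.

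\textit{Step 3: The sample.} Let $\sigma\in[0.55,0.6]$ and $\gamma\in(0,1)$ be rational, and let $\varepsilon=\gamma^22^{-C_1d}$, where $C_1$ is a large absolute integer constant. Put $\Pi=I-A(A'A)^{-1}A'$, and consider the $4pd$ rational points
$$
\one+\sigma As\pm\varepsilon\Pi e_i,\qquad s\in H_1,\quad1\le i\le d.
$$
They lie in the open orthant, since the components of $\one+\sigma As$ are at least $\frac15$. We claim that if $|\sigma^2-m(b)|\ge\gamma$, then the score equations for this sample are solvable exactly when $\sigma^2<m(b)$. Given the claim, bisection in $\sigma$ finds $m(b)$ to within $O(\gamma)$ and completes the reduction.

To prove the claim, write $\Pi=BB'$, where $B$ has $d-p$ orthonormal columns, and use the coordinates $(z,y)$ defined by $x=\one+Az+\varepsilon d^{-1/2}By$. In these coordinates the sample has mean zero and covariance matrix $\diag(\sigma^2I_p,I_{d-p})$. The orthant becomes a set $\Omega_\varepsilon$ whose section at $y$ is contained in $(1+\varepsilon\|y\|)P_b$ and, if $\varepsilon\|y\|<1$, contains $(1-\varepsilon\|y\|)P_b$. Put $\Omega_0=P_b\times\R^{d-p}$.

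Let $\omega=(\theta,\Theta)$ now denote the coefficients of a quadratic exponent in $(z,y)$, with norm $(\|\theta\|^2+\tr\Theta^2)^{1/2}$. Let $\ell_\varepsilon(\omega)$ and $\ell_0(\omega)$ be the average log-likelihoods of the sample when the density is normalized on $\Omega_\varepsilon$ and on $\Omega_0$, respectively. Choose $t$ with $m_b(t)=\sigma^2$. By Step 1, $\ell_0$ is stationary at the point $\omega_*$ corresponding to the exponent $-t\|z\|^2-\frac12\|y\|^2$. Further, $t$ has the sign of $m(b)-\sigma^2$, and $|t|\ge\gamma/p$. Let $\mathcal B$ be the closed ball of radius $\gamma/(10p)$ about $\omega_*$. If $t>0$ then $\Theta\succ0$ throughout $\mathcal B$, and if $t<0$ then $\Theta$ is indefinite throughout $\mathcal B$.

For $\omega\in\mathcal B$, the exponent is at least $-Cd$ on $[-\frac12,\frac12]^d\subset\Omega_0$. It is at most $Cp-\frac14\|y\|^2$ on $\Omega_0\cup\Omega_\varepsilon$, because there $\|z\|^2\le p(1+\varepsilon\|y\|)^2$. The symmetric difference of the sections of $\Omega_\varepsilon$ and $\Omega_0$ at $y$ has volume at most $2^{p+1}p\varepsilon\|y\|e^{p\varepsilon\|y\|}$. Integrating over $y$, we obtain
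\begin{equation}
\label{eq_close}
|\ell_\varepsilon-\ell_0|\le\varepsilon e^{Cd}\quad\text{on }\mathcal B.
\end{equation}
The same bounds show that the density normalized on $\Omega_0$ is at least $e^{-Cd}$ on $[-\frac12,\frac12]^d$. Under the uniform distribution on that cube, a quadratic exponent with coefficients of norm one has variance at least $1/C$. The Hessian of $-\ell_0$ is the covariance matrix of the sufficient statistics, so it is $\succcurlyeq e^{-Cd}I$ on $\mathcal B$. Consequently $\ell_0\le\ell_0(\omega_*)-\gamma^2e^{-Cd}$ on the boundary of $\mathcal B$.

If $C_1$ is large enough then, by \eqref{eq_close}, $\ell_\varepsilon$ attains its maximum over $\mathcal B$ at an interior point. The corresponding density has the sample mean and covariance matrix as its moments. By \eqref{eq_KL}, it is the only density on the orthant with a quadratic exponent that has these moments. Since affine changes of coordinates preserve definiteness, it is a truncated normal density if and only if $t>0$. This proves the claim.
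\end{proof}

\end{document}
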